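# Rational plays and nondeterministic selection functions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt, Hedges and Zahn characterised when the product of nondeterministic selection functions computes the rational plays of an $n$-round game of perfect information. Fix all players but the last. The product contains only rational plays, for every last player and outcome function, exactly when the fixed players are *witnessing*. It always contains all rational plays exactly when they are *upwards closed*. We prove both equivalences at once, with one comparison of two recursions and one test game whose last player is completely indifferent. As an application, we determine which first players make the product compute the subgame perfect plays of every finite two-round game. This corrects the statement that such a player must be constant.

## 1 Introduction

Escardó and Oliva model a player in a sequential game by a selection function, which chooses a move when told the outcome of each move. They showed that backward induction is a product of selection functions [3, 4], and later extended the product to selection functions with values in a strong monad [5]. For the finite nonempty powerset monad, a player returns a set of acceptable moves and the product returns a set of plays.

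Hedges asked what this set means in game-theoretic terms [6, section 5]. Bolt, Hedges and Zahn [2] answered by comparing it with the set of *rational* plays, in which each move is justified by some hypothesis of rational behaviour by the later players. Their main theorem [2, Theorem 27] identifies the condition on the players that is responsible for each of the two inclusions. The subject is also treated in Bolt's thesis [1]. All numbering and comparisons below refer to the arXiv text of [2].

The proof in [2] begins with the two-round case, which takes four separate implications (Theorem 14). Two inductions then extend the forward implications to $n$ rounds. The converse implications use a last player who decodes an earlier move from the context. They also need a further lemma and induction, which rebracket the product in order to delete irrelevant players (Lemma 25 and Corollary 26).

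We give a direct proof. Suppose each move leads to a *set* of possible outcomes. A player can merge each set into one outcome and then select, or can accept every move that is selected for some choice of one outcome from each set. The product is backward induction with the first rule, and the rational plays are backward induction with the second. Since the second rule is monotone, an inclusion between the rules propagates up the game tree, whichever way it points. Conversely, an indifferent last player can confront any earlier player with arbitrary sets of outcomes. The two-round theorem, the decoding and the deletion of players are then unnecessary, and no semilattice or monad laws are used.

Two ingredients are retained from [2]: pasting strategies from disjoint subgames, and using function application as an outcome function. Backward recursion on sets of outcomes is also a familiar way of handling ties in classical games; see for example [7, Theorem 3.1].

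The other principal claim of [2], its Theorem 19, is that only a constant first player makes the product compute the subgame perfect plays of all two-round games. That statement is false as printed. We give a counterexample and derive the exact condition from the main theorem. The negative conclusion of [2] for players who maximise payoffs remains true.

**Outline.** Section 2 recalls the product and defines rational plays. Section 3 expresses the two conditions of [2] as opposite inclusions. Section 4 proves the main theorem. Section 5, which that proof does not need, treats subgame perfect equilibria.

## 2 Preliminaries

The definitions in this section are those of [2].

### 2.1 Selection functions

Write $\mathcal P_{\mathrm f}(X)$ for the set of finite nonempty subsets of $X$, and $q[A]$ for the image of a set $A$ under a function $q$. Fix a semilattice $R$ of outcomes, with join $\bigvee : \mathcal P_{\mathrm f}(R)\to R$. As in the games of [2], sets of moves are finite and nonempty. Remark 10 removes the finiteness assumption.

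**Definition 1.** A *context* on $X$ is a function $k : X\to R$. A *selection function* on $X$ is a function $\varepsilon : (X\to R)\to\mathcal P_{\mathrm f}(X)$. The *product* of selection functions $\varepsilon$ on $X$ and $\delta$ on $Y$ is the selection function on $X\times Y$ given by
$$
(\varepsilon\otimes\delta)(q)=\Big\{(x,y)\ \Big|\ x\in\varepsilon\Big(\lambda x'.\bigvee_{y'\in\delta(q(x',-))}q(x',y')\Big),\ \ y\in\delta(q(x,-))\Big\}.
$$
Longer products are defined by $\bigotimes_{j=n}^n\varepsilon_j=\varepsilon_n$ and $\bigotimes_{j=i}^n\varepsilon_j=\varepsilon_i\otimes\bigotimes_{j=i+1}^n\varepsilon_j$.

### 2.2 Higher-order sequential games

**Definition 2.** An *$n$-round game* $\mathcal G$ consists of move sets $X_1,\dots,X_n$, a selection function $\varepsilon_i$ on each $X_i$, and an outcome function $q:\prod_{i=1}^nX_i\to R$.

A *play* is an element of $\prod_{i=1}^nX_i$. A *partial play* of length $m$, where $0\le m<n$, is an element $h$ of $\prod_{i=1}^mX_i$. We write $\langle\rangle$ for the empty partial play and $hx$ for $h$ followed by $x$.

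A *strategy* for player $i$ is a function $\sigma_i:\prod_{j<i}X_j\to X_i$, and a *profile* $\sigma$ consists of one strategy per player. The *strategic extension* $h^\sigma$ is the play that starts with $h$ and then follows $\sigma$. It depends only on the moves that $\sigma$ prescribes at partial plays beginning with $h$. A complete play is its own extension.

**Definition 3 (Rational strategy).** Rational strategies are defined for $i=n,n-1,\dots,1$ in turn. For $h$ of length $i-1$, let
$$
B(h)=\bigcup_\tau\ \varepsilon_i\big(\lambda x.\,q((hx)^\tau)\big),\tag{1}
$$
where $\tau=(\tau_{i+1},\dots,\tau_n)$ ranges over tuples of rational strategies (the empty tuple when $i=n$). A strategy $\sigma_i$ is *rational* if $\sigma_i(h)\in B(h)$ for every such $h$. A profile is rational if all its strategies are, and the set of *rational plays* is
$$
\mathrm{Rat}(\mathcal G)=\{\langle\rangle^\sigma\mid\sigma\text{ a rational profile}\}.
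$$

The rational strategies form the set called $\Sigma(\mathcal G)$ in [2, Definitions 22 and 23]. There, $\sigma_i$ together with the later rational strategies is required to be *consistent*. The later strategies meet that requirement by construction, and for $\sigma_i$ it reads $\sigma_i(h)\in B(h)$. So $\mathrm{Rat}(\mathcal G)$ is the set of $\Sigma(\mathcal G)$ plays, and for $n=2$ it is the set in [2, Definition 13].

Selection functions have nonempty values, so at each stage of the definition the sets $B(h)$ are nonempty and a rational strategy exists. We may therefore let $\tau$ in (1) range over whole rational profiles.

## 3 Well-behaved selection functions

A *family* on $X$ is a function $S:X\to\mathcal P_{\mathrm f}(R)$. We think of $S(x)$ as the outcomes that might follow the move $x$. A *choice function* for $S$ is a context $k$ with $k(x)\in S(x)$ for all $x$, and $\prod S$ denotes the set of these. A selection function $\varepsilon$ on $X$ extends to families in two ways:
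$$
\varepsilon^\vee(S)=\varepsilon\Big(\lambda x.\bigvee S(x)\Big),\qquad\qquad
\varepsilon^\exists(S)=\bigcup_{k\in\prod S}\varepsilon(k).
$$
Both sets are nonempty. The second is *monotone*: if $S(x)\subseteq T(x)$ for all $x$, then $\prod S\subseteq\prod T$, and so $\varepsilon^\exists(S)\subseteq\varepsilon^\exists(T)$.

**Definition 4 (Witnessing and upwards closed).** A selection function $\varepsilon$ is *witnessing* if $\varepsilon^\vee(S)\subseteq\varepsilon^\exists(S)$ for all families $S$. It is *upwards closed* if $\varepsilon^\vee(S)\supseteq\varepsilon^\exists(S)$ for all families $S$.

These are Definitions 8 and 9 of [2] in different notation. Those definitions take an indexing function $I:X\to\mathcal P_{\mathrm f}(X\to R)$ and compare the context $\lambda x.\bigvee_{p\in I(x)}p(x)$ with the contexts $\lambda x.\,p_x(x)$, where $p_x\in I(x)$. Put $S(x)=\{p(x)\mid p\in I(x)\}$. Then the first context is $\lambda x.\bigvee S(x)$, and the others are exactly the choice functions for $S$. Every family $S$ arises in this way, by letting $I(x)$ consist of the constant functions with values in $S(x)$.

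**Example 5** (Strict dominance, from [2, section 5]). Let $R=\mathcal P_{\mathrm f}(\mathbb R^n)$, with union as join, and let $\pi_i$ be the $i$th projection. Let $\varepsilon(k)$ consist of those $x$ with $\max\pi_i[k(x)]\ge\min\pi_i[k(x')]$ for all $x'\ne x$. Then $x\in\varepsilon^\vee(S)$ says that
$$
\max_{a\in S(x)}\max\pi_i[a]\ \ge\ \min_{b\in S(x')}\min\pi_i[b]\qquad\text{for all }x'\neq x.
$$
So does $x\in\varepsilon^\exists(S)$, because the choice function most favourable to $x$ takes a maximiser at $x$ and minimisers elsewhere. Hence $\varepsilon$ is witnessing and upwards closed.

## 4 Relation to rational plays

Given a game $\mathcal G$ and a partial play $h$ of length $i-1$, define two nonempty sets of plays extending $h$:
$$
P(h)=\Big\{hz\ \Big|\ z\in\Big(\bigotimes_{j=i}^n\varepsilon_j\Big)(q(h,-))\Big\},\qquad
Q(h)=\{h^\sigma\mid\sigma\text{ a rational profile}\}.
$$
Thus $P(\langle\rangle)=(\bigotimes_{j=1}^n\varepsilon_j)(q)$ and $Q(\langle\rangle)=\mathrm{Rat}(\mathcal G)$. When $i<n$, define families on $X_i$ by
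$$
P_h(x)=q[P(hx)],\qquad Q_h(x)=q[Q(hx)].
$$

**Lemma 6.** *Let $h$ have length $i-1$. If $i=n$, then $P(h)=Q(h)=\{hx\mid x\in\varepsilon_n(q(h,-))\}$. If $i<n$, then*
$$
P(h)=\bigcup_{x\in\varepsilon_i^\vee(P_h)}P(hx),\qquad\qquad Q(h)=\bigcup_{x\in\varepsilon_i^\exists(Q_h)}Q(hx).\tag{2}
$$

*Proof.* The claims about $P$ restate Definition 1.

Rationality constrains a profile at each partial play separately. So a rational profile $\sigma$ stays rational if its move at $h$ is replaced by any $x\in B(h)$, and this does not change $(hx)^\sigma$. Hence
$$
Q(h)=\{(hx)^\sigma\mid x\in B(h),\ \sigma\text{ rational}\}.
$$
This settles the case $i=n$. For $i<n$ it remains to show that $B(h)=\varepsilon_i^\exists(Q_h)$. It suffices that the contexts in (1) are exactly the choice functions for $Q_h$.

Each of those contexts is a choice function, by the definition of $Q_h$. Conversely, given $k\in\prod Q_h$, pick for each $x$ a rational profile $\tau^x$ with $k(x)=q((hx)^{\tau^x})$. Let $\tau$ follow $\tau^x$ at the partial plays beginning with $hx$, for each $x$, and follow any rational profile elsewhere. Then $\tau$ is rational and $k=\lambda x.\,q((hx)^\tau)$. ∎

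**Theorem 7** (Bolt, Hedges and Zahn [2, Theorem 27]). *Fix selection functions $\varepsilon_i$ on $X_i$ for $i<n$. Let $\mathcal G$ range over the games obtained by choosing $X_n$, $\varepsilon_n$ and $q$.*

1. *The $\varepsilon_i$ with $i<n$ are all witnessing if and only if $(\bigotimes_{i=1}^n\varepsilon_i)(q)\subseteq\mathrm{Rat}(\mathcal G)$ for every $\mathcal G$.*
2. *The $\varepsilon_i$ with $i<n$ are all upwards closed if and only if $(\bigotimes_{i=1}^n\varepsilon_i)(q)\supseteq\mathrm{Rat}(\mathcal G)$ for every $\mathcal G$.*

*Proof.* Let $\sqsubseteq$ stand for $\subseteq$ in part 1 and for $\supseteq$ in part 2. We must show that $\varepsilon_i^\vee(S)\sqsubseteq\varepsilon_i^\exists(S)$ holds for all $i<n$ and all $S$ if and only if $P(\langle\rangle)\sqsubseteq Q(\langle\rangle)$ holds in every $\mathcal G$.

($\Rightarrow$) We prove $P(h)\sqsubseteq Q(h)$ by downward induction on the length of $h$. At length $n-1$ the two sets are equal, by Lemma 6. Let $h$ have length $i-1$ with $i<n$, and suppose $P(hx)\sqsubseteq Q(hx)$ for all $x$. Then $P_h(x)\sqsubseteq Q_h(x)$ for all $x$, so the assumption on $\varepsilon_i$ and the monotonicity of $\varepsilon_i^\exists$ give
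$$
\varepsilon_i^\vee(P_h)\ \sqsubseteq\ \varepsilon_i^\exists(P_h)\ \sqsubseteq\ \varepsilon_i^\exists(Q_h).
$$
Both the index sets and the terms of the unions in (2) are therefore related by $\sqsubseteq$. Hence $P(h)\sqsubseteq Q(h)$.

($\Leftarrow$) Fix $i<n$ and a family $S$ on $X_i$. Let the last player pick a choice function for $S$, with complete indifference:
$$
X_n=\prod S,\qquad \varepsilon_n(k)=X_n\ \text{ for all }k,\qquad q(x_1,\dots,x_{n-1},c)=c(x_i).
$$
Every element of $S(x)$ is the value at $x$ of some choice function. So for every partial play $g$ of length $n-1$, Lemma 6 gives
$$
q[P(g)]=q[Q(g)]=S(g_i).\tag{3}
$$
Let $h$ have length $i-1$. By iterating (2), $P(hx)$ is a nonempty union of such sets $P(g)$ with $g_i=x$, and likewise for $Q$. Hence $P_h=Q_h=S$.

By (2), the $i$th moves of the plays in $P(h)$ now form the set $\varepsilon_i^\vee(S)$, and those in $Q(h)$ form $\varepsilon_i^\exists(S)$. The same holds for $P(\langle\rangle)$ and $Q(\langle\rangle)$, which are nonempty unions of such sets $P(h)$ and $Q(h)$ respectively. Projecting $P(\langle\rangle)\sqsubseteq Q(\langle\rangle)$ to the $i$th move gives $\varepsilon_i^\vee(S)\sqsubseteq\varepsilon_i^\exists(S)$. ∎

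The case $n=2$ is [2, Theorem 14]. The two parts together give the following.

**Corollary 8.** *If every player of $\mathcal G$ except possibly the last is witnessing and upwards closed, then $(\bigotimes_{i=1}^n\varepsilon_i)(q)=\mathrm{Rat}(\mathcal G)$.*

**Remark 9.** No property of $\bigvee$ was used. With the product bracketed as in Definition 1, Theorem 7 holds for any function $\bigvee:\mathcal P_{\mathrm f}(R)\to R$.

**Remark 10.** Assuming the axiom of choice, Theorem 7 also holds for arbitrary nonempty move sets. The sets $Q_h(x)$ may then be infinite. But $\varepsilon^\exists$ is defined and monotone on all families of nonempty sets, and the sets $P_h(x)$ remain finite. So Lemma 6 and the forward direction are unchanged.

In the test game, $\varepsilon_n$ must have finite values. When $k[X_n]$ is finite, let $\varepsilon_n(k)$ be a finite set $F\subseteq X_n$ with $k[F]=k[X_n]$, and otherwise let it be any singleton. Then (3) still holds, and nothing else about $\varepsilon_n$ was used.

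## 5 Relation to subgame perfect Nash equilibria

In this section games have two rounds, with finite move sets $X,Y$ and selection functions $\varepsilon,\delta$. Call $f:X\to Y$ a *response* if $f(x)\in\delta(q(x,-))$ for all $x$.

**Definition 11.** A profile $(x,f)$ is *subgame perfect* if $f$ is a response and $x\in\varepsilon(\lambda x'.\,q(x',f(x')))$. The set of plays $(x,f(x))$ of such profiles is written $\mathrm{SP}(\mathcal G)$.

Theorem 19 of [2] asserts that if $(\varepsilon\otimes\delta)(q)=\mathrm{SP}(\mathcal G)$ for all $Y$, $\delta$ and $q$, then $\varepsilon$ is constant. The following is a counterexample.

**Example 12.** Let $X=\{0,1\}$ and $R=\{\bot<\top\}$. Let $\varepsilon(k)=\{0,1\}$ if $k(0)=\top$, and $\varepsilon(k)=\{0\}$ otherwise. Take any $Y$, $\delta$ and $q$, and write $D(x)=\delta(q(x,-))$. If $q(0,y)=\top$ for some $y\in D(0)$, then $(\varepsilon\otimes\delta)(q)$ and $\mathrm{SP}(\mathcal G)$ both equal $(\{0\}\times D(0))\cup(\{1\}\times D(1))$. Otherwise both equal $\{0\}\times D(0)$. Yet $\varepsilon$ is not constant.

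The argument in [2] takes $x\in\varepsilon(p_1)\setminus\varepsilon(p_2)$ and builds a game in which $(x,p_2)$ is claimed not to be a subgame perfect play. In that game, however, the first player faces the context that equals $p_2$ at $x$ and $p_1$ elsewhere. This context is $p_2$ only when $p_1$ and $p_2$ agree away from $x$, which suggests the correct condition.

**Definition 13.** A selection function $\varepsilon$ *ignores own outcomes* if, whenever contexts $k$ and $k'$ agree away from $x$, we have $x\in\varepsilon(k)\Rightarrow x\in\varepsilon(k')$.

**Theorem 14.** *For a selection function $\varepsilon$ on $X$, the following are equivalent.*

1. *$(\varepsilon\otimes\delta)(q)=\mathrm{SP}(\mathcal G)$ for all $Y$, $\delta$ and $q$.*
2. *$\varepsilon$ is witnessing, is upwards closed and ignores own outcomes.*

*Proof.* The rational strategies of the second player are the responses, so $\mathrm{SP}(\mathcal G)$ and $\mathrm{Rat}(\mathcal G)$ have the same set of first moves. Both $\mathrm{Rat}(\mathcal G)$ and $(\varepsilon\otimes\delta)(q)$ are determined by their first moves, since they pair each such move $x$ with all of $\delta(q(x,-))$. Hence condition 1 holds if and only if, in every game,
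$$
(\varepsilon\otimes\delta)(q)=\mathrm{Rat}(\mathcal G)\qquad\text{and}\qquad\mathrm{Rat}(\mathcal G)=\mathrm{SP}(\mathcal G).
$$
By Theorem 7, the first equation always holds if and only if $\varepsilon$ is witnessing and upwards closed. We show that the second always holds if and only if $\varepsilon$ ignores own outcomes. The inclusion $\mathrm{SP}(\mathcal G)\subseteq\mathrm{Rat}(\mathcal G)$ is immediate from the definitions.

Suppose $\varepsilon$ ignores own outcomes, and let $(x,y)$ be a rational play. Then $x\in\varepsilon(\lambda x'.\,q(x',f(x')))$ for some response $f$. Resetting $f(x)$ to $y$ gives a response $f'$ and changes this context at most at $x$. So $(x,f')$ is subgame perfect, with play $(x,y)$.

Conversely, suppose rational plays are always subgame perfect plays. Let $k,k'$ agree away from $x$, with $x\in\varepsilon(k)$. Take $Y=\{k,k'\}$, let $\delta$ be constantly $Y$, and put $q(x',c)=c(x')$. The response that is constantly $k$ shows that $(x,k')$ is rational. So some subgame perfect profile $(x,f)$ has $f(x)=k'$. Its context $\lambda x'.\,f(x')(x')$ is $k'$, and hence $x\in\varepsilon(k')$. ∎

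The intended message of [2] therefore survives: if the acceptability of a move ever depends on that move's own outcome, then the product differs from the set of subgame perfect plays in some game. As observed there, the obstruction is the second player's indifference. It already appears when both players maximise payoffs.

**Example 15.** Let $R=\mathbb R^2$ with any semilattice structure, and let player $i$ have the selection function $k\mapsto\arg\max(\pi_i\circ k)$. Take $X=\{0,1\}$, $Y=\{-1,1\}$ and $q(x,y)=(xy,0)$. The second player accepts every move, so the product has the form $A\times Y$. But $(1,1)$ is a subgame perfect play and $(1,-1)$ is not. So no semilattice structure makes the product equal to $\mathrm{SP}(\mathcal G)$ in this game.
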